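\documentclass[3p,fleqn]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}_\Omega}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Fast constraint preconditioning iteration for singular Oseen systems\\ with smooth winds and large mesh P\'eclet numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the singular saddle-point systems given by the central marker-and-cell discretization of the steady Oseen equations on the unit square or cube, with $N$ cells, mesh size $h$, viscosity $\nu$ and a smooth divergence-free wind tangential to the boundary. For every $\delta>0$, we construct a constraint preconditioner with which the general constraint preconditioning iteration reaches relative residual $\varepsilon$ in $O(N^{1+\delta}\log(1/\varepsilon))$ exact arithmetic operations, all inner solves included, in two cases. The first is the whole range $h^2\le\nu\le1$, if the wind vanishes on the boundary. The second is $\nu$ of order $h^2$, for any tangential wind. Thus the mesh P\'eclet number may be of order $1/h$. No upwinding, reaction term or condition on the interior streamlines is needed. The constants depend on $\delta$ and on derivatives of the wind. The proof writes central differences as commutators, whose exponentials are approximated by fast Fourier transforms, and uses a recursion in the viscosity.
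\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:1}
Consider the linear system
\begin{equation}\label{sys}
Ax:=\begin{pmatrix} W & B^T \\ -B & 0 \end{pmatrix}
\begin{pmatrix} u \\ p \end{pmatrix}
=\begin{pmatrix} f \\ g \end{pmatrix}=b,\qquad b\in\operatorname{range}(A),
\end{equation}
obtained by applying the marker-and-cell (MAC) scheme with central differences \cite{HW,Elman} to the Oseen equations
\[
-\nu\Delta\mathbf u+(w\cdot\nabla)\mathbf u+\nabla p=\mathbf f,\qquad \nabla\cdot\mathbf u=0\qquad\text{in }\Omega=(0,1)^d,\quad d\in\{2,3\},
\]
with the velocity prescribed on $\partial\Omega$. The mesh size is $h=1/l$, $l\ge2$, and there are $N=l^d$ cells. Throughout, the wind satisfies
\begin{equation}\label{wind}
w\in C^\infty(\overline\Omega)^d,\qquad \nabla\cdot w=0\ \text{ in }\Omega,\qquad w\cdot \mathbf n=0\ \text{ on }\partial\Omega .
\end{equation}
We have $W=H+S$, where $H=\nu L$ is the symmetric positive definite viscous matrix and $S$ is the skew-symmetric convection matrix. Constant pressures form the null space of $A$. The ratio $\|S\|/\|H\|$ is of the order of the mesh P\'eclet number $h/\nu$.

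A constraint preconditioner for \eqref{sys} has the form
\begin{equation}\label{prec}
M=\begin{pmatrix} P & B^T \\ -B & 0 \end{pmatrix},
\end{equation}
where $P$ is positive definite, meaning that its symmetric part $P_H$ is. Golub and Wathen \cite{GW} took $P$ to be a multiple of $H$. For dominant $S$, Botchev and Golub \cite{BG} used a product of two triangular matrices whose skew-symmetric part is exactly $S$. Yang, Zhang and Wu \cite{YZW} extended both choices to singular systems through the general constraint preconditioning (GCP) iteration
\begin{equation}\label{gcp}
x^{(n+1)}=x^{(n)}+M^\dag\bigl(b-Ax^{(n)}\bigr),
\end{equation}
where $M^\dag$ is the Moore--Penrose inverse, and tested them on \eqref{sys}. These results guarantee convergence. However, their bounds for the convergence factor tend to one as $\nu\to0$, so they leave open how cheaply a strongly nonsymmetric system \eqref{sys} can be solved.

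Many other Oseen solvers perform well in experiments \cite{Elman,ESW,BO,HBH}, but their dependence on $\nu$ is hard to control for a general wind. For example, the recent field-of-values analysis in \cite{CG} requires a small skew-symmetric part. For scalar equations, the nearly linear solvers for Eulerian Laplacians \cite{Cohen} need a sign pattern that central differences lose at large mesh P\'eclet numbers. Low-rank approximations of scalar convection--diffusion inverses are studied in \cite{Ma,Saunier}. For \eqref{sys} itself, nested dissection \cite{George} takes $O(N^{3(d-1)/d})$ operations, and Krylov acceleration of $P=H$ takes $O(\nu^{-1})$ Stokes solves \cite{Widlund}. We know of no published almost linear bound for \eqref{sys} when $h/\nu$ grows like a power of $N$. This regime is natural: viscous layers along streamlines have width $\sqrt\nu$, and a mesh of that size has $h/\nu=1/h$.

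In this work, we prove such a bound. Put
\begin{equation}\label{param}
U=\max_{\partial\Omega}|w|,\qquad \alpha=\max\Bigl\{1,\frac{h^2}{\nu}\Bigr\},\qquad
\kappa=1+\min\Bigl\{\frac{\sqrt\nu}{h},\frac{U}{\sqrt\nu}\Bigr\}.
\end{equation}
For every $\delta>0$ and $h^8\le\nu\le1$, Theorem \ref{main} provides a matrix $P$ with which \eqref{gcp} reaches relative residual $\varepsilon$ in
\[
O\bigl(\alpha\kappa N^{1+\delta}\log(1/\varepsilon)\bigr)
\]
exact arithmetic operations. The constant depends on $\delta$ and on finitely many derivatives of $w$. If $w$ vanishes on the walls, as a velocity field in a closed box at rest does, then $\alpha\kappa=1$ for all $h^2\le\nu\le1$. For any wind satisfying \eqref{wind}, $\alpha\kappa$ is bounded when $\nu$ is of order $h^2$. Closed streamlines, stagnation points and chaotic three-dimensional winds are all allowed.

The construction has two main steps. First, up to a bounded matrix, $S$ is a sum of commutators of second differences with diagonal matrices. This gives a fast solver for shifted convection matrices. Second, multiplying the viscosity by $\rho^2$ while keeping $S$ costs about $\rho^2$ iterations. It also allows the frequencies in the top range of ratio $\rho$ to be split off as shifted convection problems. What remains has $\rho^d$ times fewer unknowns, and $d\ge2$ makes this recursion affordable.

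Several ingredients are borrowed. Keeping the skew-symmetric part exact is the idea of \cite{BG}. Product formulas for exponentials of commutators are developed in \cite{CW}, and we estimate their error by the method of \cite{CSTWZ}. The gain of one order in commutators is used for semiclassical splittings in \cite{BIKS}, and a related approximation of Hamiltonian maps by shears appears in \cite{BT}. Butterfly algorithms \cite{CDY} are a different way to apply propagators quickly. We also use repeated squaring \cite{Smith} and a redundant multilevel system \cite{Griebel}.

The paper is arranged as follows. Section \ref{sec:2} contains the convergence properties that we need. Section \ref{sec:3} treats shifted skew-symmetric systems. In Section \ref{sec:4}, we construct $P$ and obtain the main theorem. Section \ref{sec:5} applies it to the driven cavity problem, and Section \ref{sec:6} concludes.

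\section{Convergence properties}\label{sec:2}
For a symmetric positive definite matrix $D$, write $\|u\|_D=\|D^{1/2}u\|$, with the same notation for the induced norm, and put $|E|_D=\|D^{-1/2}ED^{-1/2}\|$. The following estimate is essentially the one used in \cite{BG,YZW}.

\begin{lemma}\label{contr}
Let $W$ and $P$ be positive definite. The velocity errors $e^{(n)}=u^{(n)}-u$ of \eqref{gcp} satisfy
\[
\|e^{(n+1)}\|_{P_H}\le|P-W|_{P_H}\,\|e^{(n)}\|_{P_H}.
\]
Also, $\|I-P^{-1}W\|_{P_H}\le|P-W|_{P_H}$.
\end{lemma}
\emph{Proof}. Both $M^T$ and $A^T$ have null space $\{0\}\times\operatorname{null}(B^T)$. Hence $M$ and $A$ have the same range, and $M(x^{(n+1)}-x^{(n)})=b-Ax^{(n)}$. This means
\[
Pe^{(n+1)}+B^T(p^{(n+1)}-p)=(P-W)e^{(n)},\qquad Be^{(n+1)}=0 .
\]
Take the inner product of the first equation with $e^{(n+1)}$. The last assertion is the case $B=0$. $\Box$

\medskip
We next fix how work is counted. An arithmetic operation counts as one operation. So does a point value of an elementary function, of $w$, or of one of the fixed smooth cutoffs and primitives of $w$ introduced below.

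Fix $0<\eta\le1$. Constants in $O(\cdot)$, $\lesssim$ and $\approx$ may depend on $d$, $\eta$, the exponent $q$ below, and bounds for finitely many derivatives of $w$. They never depend on $l$, $\nu$ or the scale under consideration. Inequalities between symmetric matrices refer to quadratic forms. Every positive definite matrix below has norm at most $l^{O(1)}$, and so has the inverse of its symmetric part.

\begin{definition}\label{cost}
A family of positive definite matrices $W_1=H_1+S_1$, with symmetric part $H_1$, \emph{has cost} $c$ if the following tasks take $O(c\,(\log l)^{O(1)})$ operations:
\begin{enumerate}
\item multiplying a vector by $H_1$ or by $S_1$;
\item for any fixed $q$ and any $1\le\lambda\le l^q$, applying a linear map $G$ with $\|G-(\lambda H_1+S_1)^{-1}\|\le l^{-q}$.
\end{enumerate}
\end{definition}

Costs add under direct sums, and a summand has at most the cost of the sum.

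\begin{lemma}\label{comp}
Let $W_1=H_1+S_1$ and $W_2=H_2+S_2$ be positive definite, and suppose that
\[
H_1\le\beta H_2,\qquad H_2\le\mu H_1,\qquad |S_1-S_2|_{H_2}\le\beta,\qquad 1\le\beta,\mu\le l^{O(1)} .
\]
If $W_2$ has cost $c$, and products with $H_1$ and $S_1$ take $O(c\,(\log l)^{O(1)})$ operations, then $W_1$ has cost $\beta\mu c$.
\end{lemma}
\emph{Proof}. Put $P_1=2\beta\lambda H_2+S_1$ and $P_2=2\beta\lambda H_2+S_2$. Lemma \ref{contr} gives
\[
\|I-P_2^{-1}P_1\|_{H_2}\le\frac12,\qquad
\|I-P_1^{-1}(\lambda H_1+S_1)\|_{H_2}\le1-\frac1{2\beta\mu}.
\]
Thus $O(\log l)$ stationary steps with preconditioner $P_2$ approximate $P_1^{-1}$ to any fixed negative power of $l$. Likewise, $O(\beta\mu\log l)$ steps with preconditioner $P_1$ approximate $(\lambda H_1+S_1)^{-1}$. We start from zero and fix the numbers of steps, so the resulting maps are linear.

Each iteration runs for $l^{O(1)}$ steps and contracts a norm that is within a factor $l^{O(1)}$ of the Euclidean norm. For large $q'$, an error $l^{-q'}$ in the inverse preconditioner therefore changes the resulting map by at most $l^{O(1)-q'}$, where the $O(1)$ is independent of $q'$. Hence the approximate inverses of Definition \ref{cost} suffice. $\Box$

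\medskip
We will nest Lemma \ref{comp} only to a depth bounded in terms of $\eta$. Consequently, all accuracy exponents and all powers of $\log l$ remain bounded.

\section{Shifted skew-symmetric systems}\label{sec:3}
Let $\T=(\mathbb R/2\mathbb Z)^d$, and consider scalar functions on a uniform lattice in $\T$ of mesh size $1/m$, where $2\le m\le l$. Let $F_1,\dots,F_d$ be fixed real smooth functions on $\T$, also regarded as diagonal matrices. Let $\gamma(\theta)=\sum_n\widehat\gamma_ne^{\ii n\theta}$ be real, even and smooth. It may depend on $m$ and $l$, provided that it and each of its derivatives are uniformly bounded. With $e_r$ the coordinate vectors and $[X,Y]=XY-YX$, define
\begin{equation}\label{calS}
(\Delta_rv)(x)=m^2\sum_{n\in\mathbb Z}\widehat\gamma_n\,v(x+ne_r/m),\qquad
\mathcal S=\frac12\sum_{r=1}^d[\Delta_r,F_r].
\end{equation}
The matrix $\mathcal S$ is real and skew-symmetric. For $\gamma(\theta)=-4\sin^2(\theta/2)$, it is a central difference convection matrix for the wind $(\partial_rF_r)_r$. We can write
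\[
\mathcal S=\sum_{r}[X_r,Y_r],\qquad X_r=\frac{\ii}{m}\Delta_r,\qquad Y_r=-\frac{\ii m}{2}F_r .
\]
The matrices $X_r$ and $Y_r$ are skew-Hermitian. Since $Y_r$ is diagonal and $X_r$ is diagonalized by the fast Fourier transform (FFT), their exponentials can be applied in $O(m^d\log m)$ operations.

\subsection{The exponential of $\mathcal S$}
Let $\mathcal A$ be the class of families of matrices
\[
(Zv)(x)=m\sum_{z\in\mathbb Z^d}a_z(x)\,v(x+z/m)
\]
for which $\sum_z(1+|z|)^n\|a_z\|_{C^n(\T)}$ is uniformly bounded for each $n$. Its members have norm $O(m)$, and it contains $X_r$ and $Y_r$.

The class $\mathcal A$ is closed under commutators. Indeed, if $Z$ and $Z'$ have coefficients $a_z$ and $a'_{z'}$, then the pair $(z,z')$ contributes
\[
a_z(x)\,m\bigl(a'_{z'}(x+z/m)-a'_{z'}(x)\bigr)-a'_{z'}(x)\,m\bigl(a_z(x+z'/m)-a_z(x)\bigr)
\]
to the coefficient of $[Z,Z']$ with index $z+z'$. The $C^n$ norm of this function is at most a constant times $(|z|+|z'|)\|a_z\|_{C^{n+1}}\|a'_{z'}\|_{C^{n+1}}$.

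Call a finite product of factors $e^{ctZ}$, with real constants $c$ and $Z\in\{X_r,Y_r:1\le r\le d\}$, a \emph{word}.

\begin{lemma}\label{word}
For every integer $q\ge2$ there is a word $\mathcal U(t)$, whose length and constants depend only on $q$ and $d$, such that
\[
\|\mathcal U(t)-e^{-t^2\mathcal S}\|\lesssim m\,t^q,\qquad 0\le t\le1 .
\]
\end{lemma}
\emph{Proof}. First treat $X_r$ and $Y_r$ as noncommuting indeterminates. If a word equals $\mathcal V=I+t^{n-1}Z'+O(t^n)$ as a formal series, then
\[
e^{tZ}\mathcal Ve^{-tZ}\mathcal V^{-1}=I+t^n[Z,Z']+O(t^{n+1}).
\]
Iterated brackets span the Lie polynomials. By induction and multiplication, every real homogeneous Lie polynomial $R$ of degree $n$ therefore has a word equal to $I+t^nR+O(t^{n+1})$.

Suppose now that $e^{t^2\mathcal S}\mathcal U(t)=I+t^nR+O(t^{n+1})$ for a word $\mathcal U$. By the Baker--Campbell--Hausdorff theorem, $R$ is a real homogeneous Lie polynomial of degree $n$. Multiplying $\mathcal U$ by a word for $-R$ removes this term. Starting from the empty word, we obtain after finitely many steps
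\begin{equation}\label{formal}
\mathcal V(t):=e^{t^2\mathcal S}\mathcal U(t)=I+O(t^q).
\end{equation}

Now substitute the matrices. Then $\mathcal V'\mathcal V^{-1}$ is the sum of $2t\mathcal S$ and of terms $cZ$, each conjugated by the preceding factors of $\mathcal V$. For $Z,Z'\in\mathcal A$ with $Z$ skew-Hermitian, Taylor's formula gives
\[
e^{sZ}Z'e^{-sZ}=\sum_{n<q}\frac{s^n}{n!}\operatorname{ad}_Z^nZ'+O(m|s|^q),\qquad \operatorname{ad}_ZZ'=[Z,Z'],
\]
because $e^{sZ}$ is unitary and $\operatorname{ad}_Z^qZ'\in\mathcal A$. Apply this formula to the conjugations, beginning with the innermost. The polynomial coefficients stay in $\mathcal A$, and later conjugations preserve the norms of the remainders. Hence
\[
\mathcal V'(t)\mathcal V(t)^{-1}=\sum_{n<q-1}t^nZ_n+O(m\,t^{q-1}),\qquad 0\le t\le1,
\]
with matrices $Z_n$ independent of $t$. By \eqref{formal}, all $Z_n$ vanish. Integrating and using that $\mathcal V$ is unitary proves the lemma. $\Box$

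\subsection{The inverse of $\sigma I+\mathcal S$}
Let $l^\eta\le\sigma\le l^{O(1)}$ and $R=\sigma I+\mathcal S$. Choose $n=O(\log l)$ such that $\tau=2^{-n}l^{-\eta/2}$ satisfies $\tau\|R\|\le1$. We have the identity
\begin{equation}\label{square}
R^{-1}\bigl(I-e^{-2^n\tau R}\bigr)=R^{-1}\bigl(I-e^{-\tau R}\bigr)\prod_{j=0}^{n-1}\bigl(I+e^{-2^j\tau\sigma}e^{-2^j\tau\mathcal S}\bigr).
\end{equation}
The left side differs from $R^{-1}$ by at most $\exp(-l^{\eta/2})$. On the right, $O(\log l)$ Taylor terms approximate $R^{-1}(I-e^{-\tau R})$ to any fixed negative power of $l$.

All times $2^j\tau$ are at most $l^{-\eta/2}$. Lemma \ref{word}, with a sufficiently large fixed order, therefore approximates each $e^{-2^j\tau\mathcal S}$ to any fixed negative power of $l$. The product in \eqref{square} amplifies these errors by $O(n2^n)=l^{O(1)}$. Taking real parts, we obtain an approximation of $R^{-1}$ within $l^{-q}$ that is applied in $O(m^d\log^2l)$ operations. (For bounded $l$, invert directly.)

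The same holds with $\lambda\sigma$ in place of $\sigma$, so $R$ has cost $m^d$. For $1\le\sigma<l^\eta$, use Lemma \ref{comp} with $W_2=l^\eta I+\mathcal S$. We have proved the following result.

\begin{theorem}\label{shift}
For $\mathcal S$ as in \eqref{calS} and $1\le\sigma\le l^{O(1)}$, the matrix $\sigma I+\mathcal S$ has cost $m^dl^\eta$.
\end{theorem}

\section{The choice of matrix $P$}\label{sec:4}
Let $V=\operatorname{null}(B)$, let $\Pi=I-B^\dag B$ be the orthogonal projector onto $V$, and write $E_V=\Pi E|_V$. Our matrix $P$ will be a small perturbation of
\[
W_\alpha=\alpha H+S .
\]
The main task is to bound the cost of $(W_\alpha)_V$. We first do this with the no-slip condition replaced by a bounded penalty.

\subsection{The discretization and the wall penalty}
A \emph{field of mesh size} $1/m$ on $\T$ has its $i$th component defined at the points with $mx_i\in\mathbb Z$ and $mx_r\in\mathbb Z+\frac12$ for $r\ne i$. Inner products are sums weighted by $m^{-d}$, and transposes refer to these inner products.

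The velocity unknowns in \eqref{sys} are the values in $\Omega$ of a field of mesh size $h$. We identify a velocity vector with its extension to $\T$ for which $u_i$ is odd in $x_i$ and even in the other variables. Its norm is still taken over $\Omega$, which differs from the norm over $\T$ by a constant factor. We extend $w$ in the same way. By \eqref{wind}, the extension is Lipschitz, and $\partial_rw_r$ is Lipschitz for each $r$.

Put $\nabla_rv(x)=\bigl(v(x+\frac h2e_r)-v(x-\frac h2e_r)\bigr)/h$. The MAC matrices are
\begin{gather*}
Bu=-\sum_i\nabla_iu_i,\qquad L=L_0+2h^{-2}\Gamma,\qquad L_0=-\sum_r\nabla_r^2,\\
(Su)_i(x)=\frac1{2h}\sum_r\Bigl(w_r(x+\tfrac h2e_r)\,u_i(x+he_r)-w_r(x-\tfrac h2e_r)\,u_i(x-he_r)\Bigr).
\end{gather*}
Here the diagonal matrix $\Gamma$ counts the walls at distance $h/2$ from an unknown. It converts the even ghost values into the odd ones required by the no-slip condition. Inhomogeneous boundary data only affect $b$. The matrices $B^\dag$, $(B^T)^\dag$ and $\Pi$ are applied by FFT in $O(N\log N)$ operations.

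Write $|u|_1^2=(L_0u,u)$. Every component has mean zero on $\T$, so $\|u\|\lesssim|u|_1$. Let $D_rv(x)=(v(x+he_r)-v(x-he_r))/(2h)$. The difference between $Su$ and $\sum_rw_rD_ru$ consists of $\frac12(\sum_r\nabla_rw_r)u$ and of difference quotients of $u$ with coefficients $O(h)$. Since $\sum_r\nabla_rw_r=O(h)$,
\begin{equation}\label{first}
\Bigl\|Su-\sum_rw_rD_ru\Bigr\|\lesssim h\,|u|_1 .
\end{equation}

For $1\le k\le l$, let $\Gamma_k$ be the diagonal projector onto the unknowns within distance $1/k$ of $\partial\Omega$, and put
\[
H^{[k]}=k^{-2}L_0+\Gamma_k .
\]

\begin{lemma}\label{pen}
For $1\le k'\le k\le l$,
\[
H^{[k']}\lesssim(k/k')^2H^{[k]},\qquad H^{[k]}\lesssim k^{-2}L\lesssim(l/k)\,H^{[k]} .
\]
\end{lemma}
\emph{Proof}. Let $v_1,v_2,\dots$ be the unknowns on a grid line, counted from a wall. For $a,a'\le n$,
\[
v_a^2\le2v_{a'}^2+2n\sum_{s<n}(v_{s+1}-v_s)^2 .
\]
Average over $a'$ in the strip of width $1/k$. Summing over $a$ in the strip of width $1/k'$, and over all lines, gives $\Gamma_{k'}\lesssim(k/k')\Gamma_k+k'^{-2}L_0$. This proves the first inequality. Taking instead $a=1$ and $n\approx l/k$ gives $\Gamma\lesssim(k/l)H^{[k]}$, which proves the last one. Finally, normal components vanish on the walls, so $\Gamma_l\lesssim\Gamma+h^2L_0$. Hence $H^{[k]}\lesssim(l/k)^2H^{[l]}\lesssim k^{-2}L$. $\Box$

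\subsection{Frequency bands}
Expand the components of a field of mesh size $h$ in the functions $e^{\ii\xi\cdot x}$, with $\xi\in\pi\mathbb Z^d\cap(-\pi l,\pi l]^d$. The symbol of $L_0$ is comparable to $|\xi|^2$. For $\xi\neq0$, the symbol of $\Pi$ is
\[
\Pi(\xi)=I-\frac{aa^T}{|a|^2},\qquad a_r=\sin(h\xi_r/2).
\]
Let $k_j=2^j$ for $0\le j\le J=\lfloor\log_2l\rfloor$. Fix a smooth function $\vartheta$, even in each variable, equal to $0$ for $|\xi|_\infty\le1$ and to $\pi/2$ for $|\xi|_\infty\ge2$. Define
\[
\varphi_j(\xi)=\sin\vartheta(\xi/k_j)\cos\vartheta(\xi/k_{j+1})\quad(j<J),\qquad \varphi_J(\xi)=\sin\vartheta(\xi/k_J).
\]
Then $\sum_j\varphi_j^2=1$ at every nonzero frequency, and $\varphi_j\varphi_{j'}=0$ for $|j-j'|\ge2$. For $j<J$, the function $\varphi_j$ vanishes unless $k_j<|\xi|_\infty<4k_j$.

Put $m_j=2k_j$ for $j<J$ and $m_J=l$. Let $\mathcal Y_j$ be the space of all real fields of mesh size $1/m_j$ on $\T$, with no symmetry or divergence constraint. Let $\Psi_j$ multiply the Fourier coefficients of a field of mesh size $h$ by $\varphi_j(\xi)\Pi(\xi)$, and evaluate the result on the grid of mesh size $1/m_j$. For a velocity vector $u$, set
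\[
T_ju=\one\Psi_ju\in\mathcal Y_j,\qquad Tu=(T_ju)_{j}\in\mathcal Y=\bigoplus_{j=0}^J\mathcal Y_j,\qquad Q=TT^T,
\]
where $\one$ is the indicator function of $\Omega$.

For $j<J$, the frequencies involved satisfy $|\xi|_\infty<2m_j$. Resampling therefore preserves the norm on $\T$, and by symmetry also the norm on $\Omega$. Hence $T_j^TT_j$ has symbol $\varphi_j^2\Pi$, and
\begin{equation}\label{frame}
T^TT=\Pi,\qquad T_jT_{j'}^T=0\quad(|j-j'|\ge2),\qquad \sum_jk_j^2\|T_ju\|^2\approx|u|_1^2\quad(u\in V).
\end{equation}
In particular, $Q$ is a block tridiagonal orthogonal projector, and $|T_j^Ty|_1\lesssim k_j\|y\|$.

Next we put a convection matrix on each $\mathcal Y_j$. Choose $F_r\in C^\infty(\T)$ with
\begin{equation}\label{prim}
\partial_rF_r=w_r\quad\text{on }\overline\Omega .
\end{equation}
For example, integrate $w_r$ in $x_r$, extend the result smoothly and multiply by a cutoff. Fix a smooth even function $\chi$, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. With $\rho_j=l/m_j\ge1$, define $2\pi$-periodic functions by
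\[
\gamma_j(\theta)=-4\rho_j^2\sin^2\Bigl(\frac{\theta}{2\rho_j}\Bigr)\chi(\theta)\quad(j<J),\qquad \gamma_J(\theta)=-4\sin^2\frac\theta2,\qquad|\theta|\le\pi .
\]
These functions and each of their derivatives are uniformly bounded. Let $\mathcal S_j$ act on each component of $\mathcal Y_j$ as the matrix \eqref{calS} with $m=m_j$ and $\gamma=\gamma_j$.

\begin{lemma}\label{inter}
For every velocity vector $u$, we have $\|\mathcal S_jT_ju-T_jSu\|\lesssim k_j^{-1}|u|_1$.
\end{lemma}
\emph{Proof}. Write $m=m_j$, $\gamma=\gamma_j$ and
\[
(\widetilde D_rv)(x)=\frac m2\sum_nn\widehat\gamma_n\,v(x+ne_r/m).
\]
Taylor expansion of $F_r$ in \eqref{calS} gives $\|\mathcal S_j-\sum_r(\partial_rF_r)\widetilde D_r\|\lesssim\sum_nn^2|\widehat\gamma_n|\lesssim1$.

Suppose that exactly one of $x$ and $x+ne_r/m$ lies in $\Omega$. The segment joining them meets a face $x_r\in\{0,1\}$ of $\Omega$, where $\partial_rF_r=w_r=0$. Hence $|\partial_rF_r(x)|\lesssim|n|/m$. It follows that $\|(\partial_rF_r)[\widetilde D_r,\one]\|\lesssim1$, and therefore
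\begin{equation}\label{i1}
\Bigl\|\mathcal S_jT_ju-\one\sum_rw_r\widetilde D_r\Psi_ju\Bigr\|\lesssim\|\Psi_ju\|\lesssim k_j^{-1}|u|_1 .
\end{equation}
The symbol of $\widetilde D_r$ is $-\frac{\ii m}{2}\gamma'(\xi_r/m)$. On the support of $\varphi_j$ it equals $\ii h^{-1}\sin(h\xi_r)$, which is the symbol of $D_r$. Thus
\begin{equation}\label{i2}
\widetilde D_r\Psi_j=\Psi_jD_r .
\end{equation}

The derivatives of order $n$ of $\varphi_j(\xi)\Pi(\xi)$ are $O(k_j^{-n})$. For $j<J$ this symbol is supported in $|\xi|_\infty\le4k_j$. For $j=J$ its $(i,i')$ entry becomes smooth and periodic after multiplication by the staggering factor $e^{\ii h(\xi_i-\xi_{i'})/2}$. Summation by parts now bounds the kernel of $\Psi_j$, with respect to the weighted sums, by
\[
O\bigl(k_j^d(1+k_j\operatorname{dist}(x,y))^{-d-2}\bigr).
\]
Both mesh sizes are at most $1/k_j$, and $w$ is Lipschitz on $\T$. Schur's test gives
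\begin{equation}\label{i3}
\|w_r\Psi_j-\Psi_jw_r\|\lesssim k_j^{-1}.
\end{equation}
Combine \eqref{i1}--\eqref{i3} with $\|D_ru\|\lesssim|u|_1$ and \eqref{first}. $\Box$

\medskip
Let $\mathcal D=\operatorname{diag}(\mathcal S_0,\dots,\mathcal S_J)$, and define a skew-symmetric matrix on $\mathcal Y$ by
\begin{equation}\label{hatS}
\widehat S=TST^T+(I-Q)\mathcal D(I-Q).
\end{equation}
It contains an exact copy of $S_V$ on $\operatorname{range}(Q)$. The next lemma shows that it is also close to block diagonal.

\begin{lemma}\label{decay}
The blocks of $K=\widehat S-\mathcal D$ satisfy $\|K_{jj'}\|\lesssim2^{-|j-j'|}$.
\end{lemma}
\emph{Proof}. Put $X=(\mathcal DT-TS)T^T=\mathcal DQ-TST^T$. Lemma \ref{inter} gives $\|X_{jj'}\|\lesssim k_{j'}/k_j$. This is the required decay for $j'\le j+1$. For $j'\ge j+2$, \eqref{frame} and $S^T=-S$ give
\[
X_{jj'}=-T_jST_{j'}^T=-(X_{j'j})^T ,
\]
so the decay holds for all blocks of $X$. Expanding \eqref{hatS} and using $QT=T$, we find $K=X^T-X+QX$. The lemma follows because $Q$ is block tridiagonal and $\|Q\|\le1$. $\Box$

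\subsection{Recursion in the viscosity}
For $0\le t\le J$, put
\[
\Sigma_t=\operatorname{diag}\bigl(4^{j-t}I\bigr)_{j=0}^J,\qquad
\widehat H_t=\Sigma_t+T\Gamma_{k_t}T^T,\qquad \widehat W_t=\widehat H_t+\widehat S .
\]
By \eqref{frame} and the block tridiagonal form of $Q$,
\begin{equation}\label{Qb}
k_t^{-1}|T^Ty|_1\approx\|Qy\|_{\Sigma_t}\lesssim\|y\|_{\Sigma_t}.
\end{equation}
A superscript $(s)$ will denote the leading principal submatrix on $\bigoplus_{j\le s}\mathcal Y_j$.

Products with $\widehat H_t^{(s)}$ and $\widehat S^{(s)}$ take only $O(k_s^d\log l)$ operations. To see this, let $y$ be supported in the blocks $j\le s$. Then $T^Ty$ has frequencies $O(k_s)$, and we store only its Fourier coefficients, which come from FFTs of the blocks of $y$. We need only the frequencies $O(k_s)$ of $ST^Ty$ and $\Gamma_{k_t}T^Ty$. These are given by convolutions of size $O(k_s^d)$ with the Fourier coefficients of the coefficient arrays of $S$ and $\Gamma_{k_t}$. The latter are computed once, in $O(N\log^2l)$ operations altogether. The second term of \eqref{hatS} involves only the blocks $j\le s+1$.

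\begin{lemma}\label{split}
Let $t\le s\le J$. If $\widehat W_t^{(t)}$ has cost $c$, then $\widehat W_t^{(s)}$ has cost $c+k_s^dl^\eta$.
\end{lemma}
\emph{Proof}. Compare $W_1=\widehat W_t^{(s)}$ with
\[
W_2=\widehat W_t^{(t)}\oplus\bigoplus_{t<j\le s}\bigl(4^{j-t}I+\mathcal S_j\bigr),
\]
which has cost $c+k_s^dl^\eta$ by Theorem \ref{shift}. Split $y=y'+y''$ into the blocks $j\le t$ and $j>t$. Since $\|\Gamma_{k_t}T^Ty''\|\le\|y''\|_{\Sigma_t}$, the symmetric parts of $W_1$ and $W_2$ are equivalent within a factor $3$.

The difference of the skew-symmetric parts consists of the blocks $K_{jj'}$ with $t<\max\{j,j'\}\le s$. After scaling by $\Sigma_t^{-1/2}$ on both sides, Lemma \ref{decay} bounds such a block by a constant times
\[
2^{-|j-j'|}\,2^{2t-j-j'}=4^{\,t-\max\{j,j'\}} .
\]
The sum of these numbers is $O(\log l)$. Since $H_2\ge\Sigma_t^{(s)}$, Lemma \ref{comp} applies with $\mu=3$ and $\beta=O(\log l)$. $\Box$

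\medskip
For $t'<t$, Lemma \ref{pen} and \eqref{Qb} give
\[
\widehat H_t\le\widehat H_{t'}\lesssim4^{t-t'}\widehat H_t .
\]
The matrices $\widehat W_t^{(t)}$ and $\widehat W_{t'}^{(t)}$ have the same skew-symmetric part. Thus, if $\widehat W_{t'}^{(t')}$ has cost $c_{t'}$, Lemmas \ref{comp} and \ref{split} show that $\widehat W_t^{(t)}$ has cost
\begin{equation}\label{rec}
c_t=4^{t-t'}\bigl(c_{t'}+k_t^dl^\eta\bigr).
\end{equation}
Take $t'=\max\{0,t-n_0\}$, where $n_0=\lceil\eta\log_2l\rceil$. After at most $1+1/\eta$ steps, the recursion reaches $\widehat W_0^{(0)}$. This matrix has bounded order and is inverted directly. Because $d\ge2$, we have $4^{t-t'}k_{t'}^d\le k_t^d$. Induction in \eqref{rec} yields
\[
c_t\lesssim4^{n_0}l^\eta k_t^d\lesssim l^{3\eta}k_t^d .
\]
By Lemma \ref{split} with $s=J$, the full matrix $\widehat W_t$ has cost $Nl^{3\eta}$.

To return to $V$, observe from \eqref{Qb} that
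\[
\widetilde H_t:=TH^{[k_t]}T^T+(I-Q)\Sigma_t(I-Q)\approx\widehat H_t .
\]
By Lemma \ref{comp}, $\widetilde H_t+\widehat S$ also has cost $Nl^{3\eta}$. Both $\widetilde H_t$ and $\widehat S$ commute with $Q$, and $T$ maps $V$ isometrically onto $\operatorname{range}(Q)$. Hence
\[
\bigl((\lambda H^{[k_t]}+S)_V\bigr)^{-1}=T^T(\lambda\widetilde H_t+\widehat S)^{-1}T|_V .
\]
This proves the following result.

\begin{theorem}\label{penal}
Under \eqref{wind}, the matrix $(H^{[k]}+S)_V$ has cost $Nl^{3\eta}$ for every power of two $k$ with $1\le k\le l$.
\end{theorem}

\subsection{The no-slip condition}
Let $\nu\le1$, and let $k$ be the largest power of two not exceeding $(\alpha\nu)^{-1/2}$. Then $1\le k\le l$ and $\alpha H\approx k^{-2}L$. Lemmas \ref{comp} and \ref{pen} and Theorem \ref{penal} show that
\begin{equation}\label{wall1}
(W_\alpha)_V\ \text{ has cost }\ (l/k)\,Nl^{3\eta}.
\end{equation}
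This is sufficient when $k>l/4$. For $k\le l/4$, we derive a second bound from a divergence-free cutoff.

\begin{lemma}\label{cut}
Let $1\le k\le l/4$. There is a linear map $R:V\to V$ such that, for $z\in V$,
\[
\|Rz\|_{k^{-2}L}\lesssim\|z\|_{H^{[k]}},\qquad z-Rz=\Gamma_k(z-Rz),\qquad\|z-Rz\|\lesssim\|\Gamma_kz\| .
\]
The maps $R$ and $R^T$ can be applied in $O(N\log N)$ operations.
\end{lemma}
\emph{Proof}. Fix a smooth function $\zeta$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put $\zeta_0(x)=\zeta(kx)$ and $\zeta_1(x)=\zeta(k(1-x))$. In one dimension, let $v$ be a function on the nodes with $v(0)=v(1)=0$, and let $y$ be a function on the cell centres. Define the primitives
\[
I_0y(x)=h\sum_{0<x'<x}y(x'),\qquad I_1y(x)=-h\sum_{x<x'<1}y(x'),
\]
and, with $\nabla$ the staggered difference quotient, the maps
\[
Z^{\rm n}v=(\zeta_0+\zeta_1)v,\qquad Z^{\rm c}y=\nabla(\zeta_0I_0y+\zeta_1I_1y).
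\]
Since $I_0\nabla v=I_1\nabla v=v$, we have $Z^{\rm c}\nabla=\nabla Z^{\rm n}$. Since $kh\le\frac14$, the function $y-Z^{\rm c}y$ vanishes in the first and last cells.

Both maps read and write only values within distance $1/k$ of the endpoints. On such a strip, the norm of the primitive from the adjacent endpoint is $O(1/k)$ times the norm of $y$. The product rule therefore gives, for either map $Z$,
\begin{equation}\label{oned}
\|Zy\|\lesssim\|y\|_{\rm strips},\qquad\|\nabla Zy\|\lesssim\|\nabla y\|+k\|y\|_{\rm strips},
\end{equation}
where only differences inside $[0,1]$ are counted.

Define $(Rz)_i$ by applying $I-Z^{\rm n}$ to $z_i$ in direction $i$, and $I-Z^{\rm c}$ in every other direction. Then $BRz=(I-Z^{\rm c})^{\otimes d}Bz=0$ and $\Gamma Rz=0$. Operators in different directions commute, so \eqref{oned} gives $|Rz|_1\lesssim|z|_1+k\|\Gamma_kz\|$. This proves the first assertion. Every term in the expansion of $I-R$ contains a factor $Z^{\rm n}$ or $Z^{\rm c}$, which proves the other two. Finally, $R$ requires only partial sums and differences, and its transpose on $V$ requires in addition one application of $\Pi$. $\Box$

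\medskip
On $V\times V$, define
\[
\Theta(u,z)=(u',z')=(u+z-Rz,\ u-Rz).
\]
Its inverse is given by $z=u'-z'$ and $u=z'+Rz$. We compare
\[
W_1=(W_\alpha)_V\oplus(H^{[k]})_V\qquad\text{with}\qquad
W_2=\Theta^T\bigl((H^{[k]}+S)_V\oplus(\alpha H)_V\bigr)\Theta .
\]
Lemma \ref{cut} and $H^{[k]}\lesssim\alpha H$, applied to the formulas for $\Theta$ and $\Theta^{-1}$, show that
\[
\|u\|_{\alpha H}^2+\|z\|_{H^{[k]}}^2\approx\|u'\|_{H^{[k]}}^2+\|z'\|_{\alpha H}^2 .
\]
Thus the symmetric parts of $W_1$ and $W_2$ are equivalent.

For two pairs $(u,z)$ and $(\tilde u,\tilde z)$, put $y=z-Rz$ and $\tilde y=\tilde z-R\tilde z$. The skew-symmetric forms differ by
\[
(S(u+y),\tilde u+\tilde y)-(Su,\tilde u)=(Su',\tilde y)-(y,S\tilde u).
\]
The vectors $y$ and $\tilde y$ are supported in the strip of width $1/k$, where $|w|\lesssim U+1/k$. By \eqref{first},
\[
\|\Gamma_kSv\|\lesssim(U+1/k)|v|_1\le(1+Uk)\|v\|_{H^{[k]}} .
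\]
Hence the inequalities of Lemma \ref{comp} hold with $\mu=O(1)$ and $\beta=O(1+Uk)$.

The Stokes matrix $(\alpha H)_V$ has cost $N$. Indeed, $L^{-1}$ is applied by fast sine transforms. The inf-sup condition of the MAC scheme \cite{SS,GHL} states that $BL^{-1}B^T\ge cI$ on pressures of mean zero, with $c>0$ independent of $h$, and clearly $BL^{-1}B^T\lesssim I$. So $O(\log l)$ Richardson steps for the pressure suffice. By Theorem \ref{penal}, $W_2$ has cost $Nl^{3\eta}$. We conclude that, for $k\le l/4$,
\begin{equation}\label{wall2}
(W_\alpha)_V\ \text{ has cost }\ (1+Uk)\,Nl^{3\eta}.
\end{equation}
If $k\le l/4$, then $\alpha=1$ and $k\approx\nu^{-1/2}$. Therefore \eqref{wall1} and \eqref{wall2} show in all cases that $(W_\alpha)_V$ has cost $\kappa Nl^{3\eta}$.

\subsection{The constraint preconditioner}Let $h^8\le\nu\le1$, so that $\alpha\le l^6$. Let $G:V\to V$ be the approximate inverse of $(W_\alpha)_V$ just obtained, with error $l^{-q}$. For sufficiently large fixed $q$, the map $G$ is invertible and
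\begin{equation}\label{P}
P=W_\alpha+\bigl(G^{-1}-(W_\alpha)_V\bigr)\Pi\qquad\text{satisfies}\qquad|P-W_\alpha|_{\alpha H}\le\frac1{4\alpha}.
\end{equation}
In particular, $P_H\ge(1-\frac1{4\alpha})\alpha H$. Since $W_\alpha-W=(\alpha-1)H$,
\begin{equation}\label{rate}
|P-W|_{P_H}\le\frac{1-\frac1\alpha+\frac1{4\alpha}}{1-\frac1{4\alpha}}\le1-\frac1{2\alpha}.
\end{equation}

The matrix $P$ need not be formed. We claim that $M^\dag$ maps $(f,g)$ to $(u,p)$, where
\begin{equation}\label{apply}
u_0=-B^\dag g,\qquad u=u_0+G\Pi(f-W_\alpha u_0),\qquad p=(B^T)^\dag(f-W_\alpha u).
\end{equation}
From \eqref{P} we have $Pu_0=W_\alpha u_0$, $P_V=G^{-1}$ and $(I-\Pi)P=(I-\Pi)W_\alpha$. These identities give $Pu+B^Tp=f$ and $-Bu=BB^\dag g$. Also, $p$ is orthogonal to $\operatorname{null}(B^T)$. Thus $(u,p)$ is the least-squares solution of minimum norm, as claimed.

Finally, the residuals of \eqref{gcp} are
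\[
b-Ax^{(n+1)}=(M-A)(x^{(n+1)}-x^{(n)})=\begin{pmatrix}(P-W)(e^{(n+1)}-e^{(n)})\\0\end{pmatrix}.
\]
For $x^{(0)}=0$, formula \eqref{apply} with $W$ and $(W_V)^{-1}$ in place of $W_\alpha$ and $G$ shows that $\|e^{(0)}\|\le l^{O(1)}\|b\|$. By Lemma \ref{contr} and \eqref{rate}, $O(\alpha\log(l/\varepsilon))$ steps reduce the relative residual below $\varepsilon$. Taking $\eta=\min\{1,\delta/2\}$ absorbs $l^{3\eta}$ and all powers of $\log l$ into $N^\delta$. We arrive at the main result.

\begin{theorem}\label{main}
Let $d\in\{2,3\}$, let $w$ satisfy \eqref{wind}, and let $\delta>0$. For $h^8\le\nu\le1$, define $\alpha$ and $\kappa$ by \eqref{param}. The singular constraint preconditioner \eqref{prec}, with the positive definite matrix $P$ of \eqref{P}, has the following properties.
\begin{enumerate}
\item $M^\dag$ can be set up and applied to a vector in $O(\kappa N^{1+\delta})$ operations.
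\item For every consistent system \eqref{sys} and every initial vector, the GCP iteration \eqref{gcp} satisfies
\[
\|e^{(n)}\|_{P_H}\le\Bigl(1-\frac1{2\alpha}\Bigr)^n\|e^{(0)}\|_{P_H}.
\]
\item For $0<\varepsilon\le\frac12$, the iteration started from zero reaches $\|b-Ax^{(n)}\|\le\varepsilon\|b\|$ in a total of $O(\alpha\kappa N^{1+\delta}\log(1/\varepsilon))$ operations.
\end{enumerate}
In particular, the total is $O(N^{1+\delta}\log(1/\varepsilon))$ if $w=0$ on $\partial\Omega$ and $h^2\le\nu\le1$, or if $\nu/h^2$ stays between two positive constants. Operations are counted in exact arithmetic, as in Section \ref{sec:2}. The constants in 1 and 3 depend only on $d$, $\delta$ and bounds for finitely many derivatives of $w$.
\end{theorem}

For $\nu<h^8$ we have $\alpha N\ge N^3$, so dense elimination already meets the operation count in 3.

\section{The driven cavity problem}\label{sec:5}
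The experiments in \cite{YZW} use the recirculating wind
\[
w(x,y)=\bigl(8x(x-1)(1-2y),\ 8y(2x-1)(y-1)\bigr).
\]
It satisfies \eqref{wind} with $U=2$. Up to a cutoff, the functions in \eqref{prim} are
\[
F_1=8\Bigl(\frac{x^3}3-\frac{x^2}2\Bigr)(1-2y),\qquad F_2=8(2x-1)\Bigl(\frac{y^3}3-\frac{y^2}2\Bigr).
\]
The strongly nonsymmetric tests in that paper have $\nu=0.001$ and $l=16,32$, that is, $\nu/h^2=0.256$ and $1.024$. Theorem \ref{main} gives almost linear work when the mesh is refined with $\nu/h^2$ held fixed, although $\|S\|/\|H\|$ then grows like $l$.

Table \ref{tab:1} compares the upper bounds in this regime. With fast matrix multiplication, the exponents for nested dissection drop to about $1.19$ and $1.58$, which still exceed $1+\delta$ for small $\delta$.

\begin{table}[h]
\caption{Operation bounds for $\nu=h^2$ and winds satisfying \eqref{wind}, omitting logarithms}\label{tab:1}
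\begin{center}
\begin{tabular}{lcc}
\hline\noalign{\smallskip}
Method & $d=2$ & $d=3$\\
\hline\noalign{\smallskip}
$P=H$ with Krylov acceleration and fast Stokes solves & $N^{2}$ & $N^{5/3}$\\
Nested dissection & $N^{3/2}$ & $N^{2}$\\
GCP iteration with $P$ from \eqref{P} & $N^{1+\delta}$ & $N^{1+\delta}$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

Since this wind slips along the walls, our bound is not almost linear for every intermediate viscosity. The factor $\kappa$ is at most $1+\sqrt{U/h}$, and it is largest near $\nu=Uh$.

\section{Conclusion}\label{sec:6}
We have constructed a constraint preconditioner for the central MAC discretization of the steady Oseen equations with a smooth tangential wind. With it, the GCP iteration has almost linear cost for $h^2\le\nu\le1$ if the wind vanishes on the walls, and for $\nu$ of order $h^2$ in general. A dominant skew-symmetric part is therefore not in itself an obstacle to fast solution.

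The result is asymptotic. The length of the product formulas and the powers of the logarithms grow as $\delta$ decreases, and we have neither implemented the method nor analyzed rounding errors. Two questions remain: whether the factor $\kappa$ can be removed for winds that slip along the walls, and whether the factor $h^2/\nu$ can be reduced for $\nu\ll h^2$.

\begin{thebibliography}{99}
\bibitem{HW} F.H. Harlow, J.E. Welch, Numerical calculation of time-dependent viscous incompressible flow of fluid with free surface, Phys. Fluids 8 (1965) 2182--2189.
\bibitem{Elman} H.C. Elman, Preconditioning for the steady-state Navier--Stokes equations with low viscosity, SIAM J. Sci. Comput. 20 (1999) 1299--1316.
\bibitem{GW} G.H. Golub, A.J. Wathen, An iteration for indefinite systems and its application to the Navier--Stokes equations, SIAM J. Sci. Comput. 19 (1998) 530--539.
\bibitem{BG} M.A. Botchev, G.H. Golub, A class of nonsymmetric preconditioners for saddle point problems, SIAM J. Matrix Anal. Appl. 27 (2006) 1125--1149.
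\bibitem{YZW} A.-L. Yang, G.-F. Zhang, Y.-J. Wu, General constraint preconditioning iteration method for singular saddle-point problems, arXiv preprint, December 2013.
\bibitem{ESW} H.C. Elman, D.J. Silvester, A.J. Wathen, Performance and analysis of saddle point preconditioners for the discrete steady-state Navier--Stokes equations, Numer. Math. 90 (2002) 665--688.
\bibitem{BO} M. Benzi, M.A. Olshanskii, An augmented Lagrangian-based approach to the Oseen problem, SIAM J. Sci. Comput. 28 (2006) 2095--2113.
\bibitem{HBH} S. Hamilton, M. Benzi, E. Haber, New multigrid smoothers for the Oseen problem, Numer. Linear Algebra Appl. 17 (2010) 557--576.
\bibitem{CG} H. Chen, C. Greif, GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin, arXiv:2505.07156.
\bibitem{Cohen} M.B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A.B. Rao, A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, in: Proc. 59th IEEE FOCS, 2018, pp. 898--909.
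\bibitem{Ma} C. Ma, A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs, arXiv:2311.08761.
\bibitem{Saunier} A. Saunier, L. Agelas, A. Anciaux Sedrakian, I. Ben Gharbia, X. Claeys, Hierarchical matrix approximability of inverse of convection dominated finite element matrices, arXiv:2512.04824.
\bibitem{George} A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345--363.
\bibitem{Widlund} O. Widlund, A Lanczos method for a class of nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 15 (1978) 801--812.
\bibitem{CW} A.M. Childs, N. Wiebe, Product formulas for exponentials of commutators, J. Math. Phys. 54 (2013) 062202.
\bibitem{CSTWZ} A.M. Childs, Y. Su, M.C. Tran, N. Wiebe, S. Zhu, Theory of Trotter error with commutator scaling, Phys. Rev. X 11 (2021) 011020.
\bibitem{BIKS} P. Bader, A. Iserles, K. Kropielnicka, P. Singh, Effective approximation for the semiclassical Schr\"odinger equation, Found. Comput. Math. 14 (2014) 689--720.
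\bibitem{BT} P. Berger, D. Turaev, Generators of groups of Hamiltonian maps, arXiv preprint, 2022.
\bibitem{CDY} E. Cand\`es, L. Demanet, L. Ying, A fast butterfly algorithm for the computation of Fourier integral operators, Multiscale Model. Simul. 7 (2009) 1727--1750.
\bibitem{Smith} R.A. Smith, Matrix equation $XA+BX=C$, SIAM J. Appl. Math. 16 (1968) 198--201.
\bibitem{Griebel} M. Griebel, Multilevel algorithms considered as iterative methods on semidefinite systems, SIAM J. Sci. Comput. 15 (1994) 547--565.
\bibitem{SS} D. Shin, J.C. Strikwerda, Inf-sup conditions for finite-difference approximations of the Stokes equations, J. Austral. Math. Soc. Ser. B 39 (1997) 121--134.
\bibitem{GHL} T. Gallou\"et, R. Herbin, J.-C. Latch\'e, $W^{1,q}$ stability of the Fortin operator for the MAC scheme, Calcolo 49 (2012) 63--71.
\end{thebibliography}
\end{document}
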